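\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}

\title{Learning SYK Hamiltonians: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshu, Arunachalam, Chen and Hwang proved that the couplings of the Sachdev--Ye--Kitaev (SYK) model can be recovered from polynomially many copies of its Gibbs state at every fixed inverse temperature $\beta$. We give a short, self-contained proof. The disorder enters through one estimate that does not involve the Gibbs state, and H\"older's inequality carries this estimate to every temperature. The argument also lowers the sample complexity from $n^{O(1+\beta^2)}$ to $n^{O(1+\beta)}$, and the failure probability over the disorder from $O(1/n)$ to $2^{-n}$. Separately, we reprove their theorem on time-efficient learning at high temperature, with polynomial running time and no cluster expansion.
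\end{abstract}

\section{Introduction}

In Hamiltonian learning, one receives copies of a thermal state and must reconstruct the interactions that produced it. When every site takes part in a bounded number of interactions, this can be done efficiently~\cite{AAKS21,HKT22,BLMT24,CAN25}. The SYK model lies at the other extreme. For even $n$, let $\psi_1,\dots,\psi_n$ be Hermitian matrices of size $d=2^{n/2}$ with $\{\psi_i,\psi_j\}=2\delta_{ij}\Id$. For $I\subseteq[n]$, let $\Gamma_I$ be the product of the $\psi_i$, $i\in I$, in increasing order. The quartic SYK Hamiltonian and its Gibbs state are
\[
 H(g)=\sigma\sum_{|I|=4}g_I\Gamma_I,\qquad \sigma=\sqrt{6/n^3},\qquad
 \rho(g)=\frac{e^{-\beta H(g)}}{Z(g)},\qquad Z(g)=\tr e^{-\beta H(g)},
\]
where the $m=\binom n4$ couplings $g_I$ are independent standard Gaussians.

Every site now takes part in $\Theta(n^3)$ interactions. Anshu, Arunachalam, Chen and Hwang~\cite{AACH26} showed that $g$ can nevertheless be learned at any constant temperature. Much of their work goes into disorder averages against the Gibbs weight, which itself depends on the disorder. This raises a question:
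\begin{center}
\emph{Can SYK be shown to be learnable without averaging any thermal quantity over the disorder?}
\end{center}

\subsection{Main result}

\paragraph{Sample-efficient learning.}
It can, and the resulting proof is short. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}[Sample-efficient learning at all temperatures]\label{thm:sample}
Let $\beta>0$ be known, let $\varepsilon\in(0,1)$ and $\zeta\in(0,1/2)$, and let $n\ge\max\{18,1/\beta\}$ be even. There is a procedure that uses
\[
 n^{O(1+\beta)}\,\varepsilon^{-2}\log(n/\zeta)
\]
copies of $\rho(g)$ and outputs a vector $\hat g$ as follows. For every $g$ outside a set of Gaussian measure at most $2^{-n}$, we have $|\hat g-g|\le\varepsilon$ with probability at least $1-\zeta$ over the measurements. The implied constant is absolute.
\end{theorem}

This contains the main theorem of~\cite{AACH26}, where the exponent is $O(1+\beta^2)$ and the exceptional set has measure $O_\beta(1/n)$. As there, the proof extends to every even interaction order (Remark~\ref{rem:q}).

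\paragraph{Polynomial-time learning.}
The second theorem of~\cite{AACH26} trades accuracy for running time. It also has a short proof, independent of the first.

\begin{theorem}[Polynomial-time learning at high temperature]\label{thm:time}
Fix a known $0<\beta\le1$, a constant $0<c<1$, and $\zeta\in(0,1)$. For all sufficiently large even $n$, there is an algorithm that uses $O_\beta(n^9\log(n/\zeta))$ copies of $\rho(g)$, runs in time $\widetilde O_\beta(n^{10}\log(n/\zeta))$, and outputs a vector $\hat g$ as follows. For every $g$ outside a set of Gaussian measure $O(n^{-2(1-c)})$, we have $|\hat g-g|/\sqrt m\le n^{-c}$ with probability at least $1-\zeta$ over the measurements.
\end{theorem}

In~\cite{AACH26} this guarantee is proved for $\beta$ below a threshold that is at most $1/768$, with $O_\beta(n^{13}\log(n/\zeta))$ copies and quasipolynomial time.

\subsection{Proof overview of sample-efficient learning}

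We measure the quartic expectations $\mu_I(g)=\tr[\rho(g)\Gamma_I]$ and output a vector $h$ that nearly reproduces them. To see that $h$ is close to $g$, consider the operator
\[
 A=\log\rho(g)-\log\rho(h)=\beta H(h-g)+\text{constant}.
\]
A scalar inequality shows that $\tr[\rho(g)A^2]$ is small whenever $\mu(h)$ is close to $\mu(g)$. It remains to deduce that the coefficients of $A$ are small.

Any one coefficient can be isolated by multiplying $A$ on both sides by Majoranas and taking linear combinations. We therefore want a norm in which these multiplications are bounded. With $\rho=\rho(g)$, we use
\[
 N(X)=\|X\rho^{1/p}\|_p
\]
for a large constant $p$. Left multiplication by $\psi_i$ preserves $N$, and right multiplication costs a factor of at most $\|e^{\beta H/p}\psi_ie^{-\beta H/p}\|$. So however large $\beta$ is, only a short imaginary-time evolution has to be controlled. We control it by replacing every Majorana with the number $1$, which can only increase the Gaussian trace moments. Finally, H\"older's inequality bounds $N(A)$ in terms of $\tr[\rho A^2]$.

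\subsection{Time-efficient learning}

At high temperature, $-\mu(g)$ is nearly proportional to $g+t\nabla T(g)$, where $T$ is an explicit cubic form and $t$ is a small scalar. We compute neither $t$ nor the constant of proportionality. A Gaussian vector lies close to the sphere of radius $\sqrt m$ and close to the surface $\{T=0\}$, and these two facts determine the two unknowns. The algorithm rescales the measured vector and takes one Newton step toward the surface.

\section{Discussion}

\paragraph{Relation to the original proof.}
The idea of reducing learning to a thermal second moment is from~\cite{AAKS21}, and the filter that isolates a coefficient is the Majorana twirl of~\cite{AACH26}. We keep both.

Around them, \cite{AACH26} identify the Hessian of $\log Z$ with the Bogoliubov--Kubo--Mori covariance, prove that it is Lipschitz, and localize a convex program. Lemma~\ref{lem:two} replaces these steps by comparing two states directly. They then bound a Petz R\'enyi quantity by its annealed version, using concentration of $Z$. The annealed version is estimated by Gaussian integration by parts against the Gibbs weight, derivative bounds of all orders, and a count of partial pairings. The norm $N$ makes all of this unnecessary. It also explains the better exponent: the imaginary time they can handle is of order $1/(1+\beta)$, whereas ours is an absolute constant.

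\paragraph{Sources of the techniques.}
The comparison of SYK imaginary-time dynamics with a classical $4$-spin model is due to Cai, Zhan and Zlokapa~\cite{CZZ26}. They use it to prove a sharper Jacobian estimate and deduce fast mixing at high temperature; see also~\cite{MLD26}. Lemma~\ref{lem:imag} is a crude form of their argument, which we prove in full and do not claim as new. Our contribution is to show that this crude bound already gives learning at all temperatures, through two elementary lemmas. For bounded degree, short imaginary-time evolution also underlies the leakage bound of~\cite{AKL16} used in~\cite{AAKS21}. The norm $N$ is a standard weighted noncommutative $L^p$ norm~\cite{Kos84}, and the expansion in two eigenbases in Lemma~\ref{lem:two} is familiar from~\cite{NS09}.

For Theorem~\ref{thm:time}, the quadratic correction and the symmetry argument that identifies it come from~\cite{AACH26}; see also~\cite{Swi26}. In place of their polymer expansion we use the Rademacher bound on Hermite coefficients of Kamijima, Nakajima, Noda and Sasaya~\cite{KNNS26}, again with proof. What we add is the calibration from the data, which removes the quasipolynomial preprocessing.

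\paragraph{Related work.}
Schmidhuber and Zlokapa~\cite[Theorem~3]{SZ26} already obtain the accuracy of Theorem~\ref{thm:time} in polynomial time at every temperature, and with fewer copies, by developing a quantum cavity method. The interest of Theorem~\ref{thm:time} is thus its short proof. That accuracy corresponds to Euclidean error of order $n^{2-c}$ with $c<1$, so it does not give Theorem~\ref{thm:sample}.

\section{Preliminaries}

\subsection{Definitions}

The trace is unnormalized. We write $\|X\|$ for the operator norm and $\|X\|_p$ for the Schatten norm, so that $\|XY\|_p\le\|X\|_p\|Y\|$. The letters $I,J$ denote four-element subsets of $[n]$. Each $\Gamma_I$ is a Hermitian unitary, which anticommutes with $\psi_i$ if $i\in I$ and commutes with it otherwise. For a real array $G$ with $k$ indices, $\|G\|_\inj$ is the maximum of the associated $k$-linear form over $k$-tuples of unit vectors. Implied constants are absolute unless they carry a subscript.

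\subsection{Standard results}

\begin{lemma}[Measuring the expectations]\label{lem:meas}
For $0<\delta\le1$, one can use $O(m^2\delta^{-2}\log(n/\zeta))$ copies of $\rho(g)$ to find $\hat\mu$ such that $|\hat\mu-\mu(g)|\le\delta$ with probability at least $1-\zeta$.
\end{lemma}
\begin{proof}
Measure each $\Gamma_I$ on $\lceil2m\delta^{-2}\log(2m/\zeta)\rceil$ copies, and apply Hoeffding's inequality and a union bound.
\end{proof}

\begin{lemma}[Norm of a Gaussian tensor]\label{lem:net}
Let $G$ be an array with at most four indices, each taking $D$ values. Suppose its entries are $0$ or $\pm g_I$ in a fixed pattern, with each $g_I$ used at most $24$ times. Then, for $t>0$ and $r\ge1$,
\[
 \Pr[\|G\|_\inj>t]\le2\cdot17^{4D}e^{-t^2/192},\qquad
 \bigl(\E\|G\|_\inj^r\bigr)^{1/r}=O(\sqrt{D+r}).
\]
\end{lemma}
\begin{proof}
At fixed unit vectors the form is a centered Gaussian, with variance at most $24$ by Cauchy--Schwarz. The unit sphere has a $\frac18$-net of size at most $17^D$, and $\|G\|_\inj$ is at most twice the maximum over tuples of net points. A union bound gives the tail, and integrating it gives the moments.
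\end{proof}

\section{Sample efficiency at all temperatures}

In this section we prove Theorem~\ref{thm:sample}. The first two lemmas are deterministic.

\subsection{A second-moment bound suffices}

\begin{lemma}[Comparing two states]\label{lem:two}
Let $\rho,\rho'$ be density matrices whose eigenvalues all lie in an interval $[\lambda,e^L\lambda]$ with $\lambda>0$. Then $A=\log\rho-\log\rho'$ satisfies
\[
 \tr[\rho A^2]\le(1+L)\tr[(\rho-\rho')A].
\]
\end{lemma}
\begin{proof}
Take orthonormal eigenbases with $\rho e_j=\lambda_je_j$ and $\rho'e'_k=\lambda'_ke'_k$. Put $x_{jk}=\log(\lambda_j/\lambda'_k)\in[-L,L]$ and $w_{jk}=\lambda_j|\langle e_j,e'_k\rangle|^2$. Since $\langle e_j,Ae'_k\rangle=x_{jk}\langle e_j,e'_k\rangle$,
\[
 \tr[\rho A^2]=\sum_{j,k}w_{jk}\,x_{jk}^2,\qquad
 \tr[(\rho-\rho')A]=\sum_{j,k}w_{jk}\,x_{jk}(1-e^{-x_{jk}}).
\]
Compare the sums termwise using $x^2\le(1+|x|)\,x(1-e^{-x})$, which follows from $e^{|x|}\ge1+|x|$.
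\end{proof}

\subsection{Extracting a coefficient}

\begin{lemma}[Coefficients from the second moment]\label{lem:coef}
Let $\rho$ be a full-rank density matrix and let $p\ge2$ be a power of two. Suppose $K\ge1$ and $\|\rho^{-1/p}\psi_i\rho^{1/p}\|\le K$ for all $i$. If $A=a_0\Id+\sum_Ia_I\Gamma_I$ has real coefficients, then for every $I$,
\[
 |a_I|^p\le K^{4p}\,\|A\|^{p-2}\,\tr[\rho A^2].
\]
\end{lemma}
\begin{proof}
The norm $N(X)=\|X\rho^{1/p}\|_p$ equals $1$ on unitaries, and
\[
 N(\psi_iX\psi_i)=\bigl\|X\rho^{1/p}\cdot\rho^{-1/p}\psi_i\rho^{1/p}\bigr\|_p\le K\,N(X).
\]
So the map $X\mapsto\frac12(X-\psi_iX\psi_i)$ increases $N$ by a factor of at most $K$. This map fixes $\Gamma_J$ if $i\in J$, and it annihilates $\Id$ and all other $\Gamma_J$. Applying it for the four sites $i\in I$ turns $A$ into $a_I\Gamma_I$. Hence $|a_I|\le K^4N(A)$. Next, for $r\ge4$,
\[
 \|A\rho^{1/r}\|_r^r=\|A\rho^{2/r}A\|_{r/2}^{r/2}\le\|A\|^{r/2}\,\|A\rho^{2/r}\|_{r/2}^{r/2}.
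\]
Using this for $r=p,p/2,\dots,4$ gives $N(A)^p\le\|A\|^{p-2}\|A\rho^{1/2}\|_2^2=\|A\|^{p-2}\tr[\rho A^2]$.
\end{proof}

\subsection{Short imaginary-time evolution}

This is the only step that uses the disorder. The method is the classical comparison of~\cite{CZZ26}.

\begin{lemma}[Imaginary-time bound]\label{lem:imag}
There is an absolute constant $s_0>0$ such that, for even $n\ge18$ and with probability at least $1-2^{-n}$, the Hamiltonian $H=H(g)$ satisfies
\[
 \|H\|\le n\qquad\text{and}\qquad
 \|e^{sH}\psi_ie^{-sH}\|\le2\sqrt n\quad\text{for all }i\in[n],\ |s|\le s_0.
\]
\end{lemma}
\begin{proof}
Consider a finite sum $X=\sum_\alpha P_\alpha(g)W_\alpha$, where the $P_\alpha$ are monomials with nonnegative coefficients (repetitions allowed) and the $W_\alpha$ are fixed unitaries. Call $x=\sum_\alpha P_\alpha(g)$ a \emph{scalar version} of $X$. Every monomial in $g$ has nonnegative mean, and the trace of a unitary has modulus at most $d$. Expanding the product therefore gives, for each integer $\nu\ge1$,
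\begin{equation}\label{eq:compare}
 \E\|X\|^{2\nu}\le\E\tr\bigl[(X^\dagger X)^\nu\bigr]\le2^{n/2}\,\E x^{2\nu}.
\end{equation}
For $X=H$ we may take $x=\sigma\sum_Ig_I$, a Gaussian of variance at most $n/4$. With $\nu=n$ and $(2n-1)!!\le n^n$, Markov's inequality gives $\Pr[\|H\|>n]\le2^{-3n/2}$.

Now write $e^{sH}\psi_ie^{-sH}=\sum_{r\ge0}s^rX_i^{(r)}$, where $X_i^{(r)}=\ad_H^r(\psi_i)/r!$. Let $G_{ijkl}=g_{\{i,j,k,l\}}$ for distinct indices, and $G_{ijkl}=0$ otherwise. Then $[H,\psi_i]=\frac\sigma3\sum_{j,k,l}\pm G_{ijkl}\psi_j\psi_k\psi_l$ with deterministic signs, so the Leibniz rule gives
\[
 (r+1)X_i^{(r+1)}=\frac\sigma3\sum_{r_1+r_2+r_3=r}\ \sum_{j,k,l}\pm G_{ijkl}\,X_j^{(r_1)}X_k^{(r_2)}X_l^{(r_3)}.
\]
Define $x^{(r)}\in\R^n$ by the same recursion with all signs positive, starting from $x^{(0)}=(1,\dots,1)$. By induction, $x_i^{(r)}$ is a scalar version of $X_i^{(r)}$. With $\Lambda=\frac23\sigma n\|G\|_\inj$, we have
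\[
 (r+1)\,|x^{(r+1)}|\le\frac\Lambda{2n}\sum_{r_1+r_2+r_3=r}|x^{(r_1)}|\,|x^{(r_2)}|\,|x^{(r_3)}|.
\]
The Taylor coefficients of $f(s)=\sqrt n\,(1-\Lambda s)^{-1/2}$ satisfy this recursion with equality, because $f'=\frac\Lambda{2n}f^3$. As $f(0)=|x^{(0)}|$, they dominate the $|x^{(r)}|$, and so $|x^{(r)}|\le\sqrt n\,\Lambda^r$. Since $\sigma n=\sqrt{6/n}$, Lemma~\ref{lem:net} gives $(\E\Lambda^{4n})^{1/(4n)}\le C$ for an absolute constant $C\ge e$.

For $1\le r\le n$, use \eqref{eq:compare} with $\nu=\lceil n/r\rceil$, so that $n\le\nu r\le2n$:
\[
 \Pr\Bigl[\|X_i^{(r)}\|>\sqrt n\,(2C)^r\Bigr]\le2^{n/2}\,\frac{\E\Lambda^{2\nu r}}{(2C)^{2\nu r}}\le2^{-3n/2}.
\]
For $r>n$, the bound $\|H\|\le n$ already implies $\|X_i^{(r)}\|\le(2n)^r/r!\le(2e)^r$. Thus, except with probability $(n^2+1)2^{-3n/2}\le2^{-n}$, we have $\|H\|\le n$ and $\|X_i^{(r)}\|\le\sqrt n\,(2C)^r$ for all $i$ and $r$. Take $s_0=1/(4C)$ and sum the series.
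\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix $g$ in the event of Lemma~\ref{lem:imag}, and let $p=O(1+\beta)$ be the least power of two with $p\ge\max\{2,\beta/s_0\}$. Then Lemma~\ref{lem:coef} applies to $\rho=\rho(g)$ with $K=2\sqrt n$. Also, $g$ lies in the compact set $\mathcal K=\{h\in\R^m:\|H(h)\|\le n\}$.

Let $h\in\mathcal K$ with $h\ne g$, and put
\[
 A=\log\rho(g)-\log\rho(h)=\beta H(h-g)+\log\frac{Z(h)}{Z(g)}\,\Id,\qquad a=\beta\sigma\max_I|h_I-g_I|.
\]
By Weyl's eigenvalue inequality, $|\log(Z(h)/Z(g))|\le\beta\|H(h-g)\|\le ma$. Hence $\|A\|\le2ma$. The eigenvalues of both states lie in $[e^{-2\beta n}/d,\,e^{2\beta n}/d]$. Applying Lemma~\ref{lem:coef} to the largest coefficient, and then Lemma~\ref{lem:two}, we obtain
\begin{align*}
 (\beta\sigma)^2|h-g|^2\le ma^2&\le(2mK^4)^p\,\tr[\rho A^2]\\
 &\le(2mK^4)^p\,(1+4\beta n)\,\beta\sigma\,(h-g)\cdot\bigl(\mu(g)-\mu(h)\bigr).
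\end{align*}
Here $2mK^4\le n^7$ and $(1+4\beta n)/(\beta\sigma)\le5n/\sigma\le n^3$. By Cauchy--Schwarz,
\begin{equation}\label{eq:stable}
 |h-g|\le n^{7p+3}\,|\mu(h)-\mu(g)|\qquad\text{for all }h\in\mathcal K.
\end{equation}

The procedure obtains $\hat\mu$ from Lemma~\ref{lem:meas} with $\delta=\varepsilon/(3n^{7p+3})$, which takes the stated number of copies. By a finite grid search, it then finds $\hat g\in\mathcal K$ that minimizes $|\mu(\hat g)-\hat\mu|$ to within $\delta$. With probability at least $1-\zeta$ we have $|\hat\mu-\mu(g)|\le\delta$. In that case $|\mu(\hat g)-\mu(g)|\le3\delta$, and \eqref{eq:stable} gives $|\hat g-g|\le\varepsilon$.
\end{proof}

\begin{remark}[Even interaction order]\label{rem:q}
For fixed even $q\ge2$, take $\sigma^2=(q-1)!/n^{q-1}$ and Hermitian Majorana monomials of degree $q$. The tensor $G$ has $q$ indices, and Lemma~\ref{lem:net} uses a $\frac1{2q}$-net. In Lemma~\ref{lem:imag} the signs become phases, and the majorant is $\sqrt n(1-\Lambda s)^{-1/(q-2)}$, or $\sqrt n\,e^{\Lambda s}$ if $q=2$, with $\Lambda=O_q(n^{-1/2})\|G\|_\inj$. Lemma~\ref{lem:coef} filters $q$ sites. The result is a bound of $n^{O_q(1+\beta)}\varepsilon^{-2}\log(n/\zeta)$ copies, outside a set of measure $e^{-\Omega(n)}$.
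\end{remark}

\section{Time-efficient algorithm}

In this section we prove Theorem~\ref{thm:time}. Throughout, $0<\beta\le1$ and $\tau=\beta\sigma$.

For $h\in\R^m$, let $M(h)$ be the following symmetric matrix, indexed by two-element subsets of $[n]$. If $P,Q$ are disjoint and $\Gamma_P\Gamma_Q=\pm\Gamma_{P\cup Q}$, then $M(h)_{PQ}=\pm h_{P\cup Q}$ with the same sign. All other entries vanish, so $\|M(h)\|_2^2=6|h|^2$. Three quartets have empty symmetric difference exactly when they form a \emph{triangle} $\{P\cup Q,\,Q\cup R,\,R\cup P\}$ with $P,Q,R$ disjoint pairs. Since $\Gamma_P^2=-\Id$,
\[
 T(h):=\frac16\tr M(h)^3=-\frac{\tr H(h)^3}{6d\sigma^3}=\sum_{\text{triangles }\{I_1,I_2,I_3\}}\pm h_{I_1}h_{I_2}h_{I_3}.
\]
There are $15\binom n6$ triangles, so $\E T(g)^2=15\binom n6$ and $\E|\nabla T(g)|^2=45\binom n6$.

\subsection{Expanding the expectations}

Let $\Pi_k$ be the projection onto Hermite degree $k$. We use the following standard facts~\cite{NP12} about a smooth $f$ whose derivatives grow at most exponentially. The coefficient of the Hermite polynomial $\mathrm{He}_\alpha$ in $f$ is $\E[\partial^\alpha f]/\alpha!$, and
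\[
 \E(\Pi_kf)^2=\frac1{k!}\sum_{I_1,\dots,I_k}\bigl(\E\,\partial_{I_1}\cdots\partial_{I_k}f\bigr)^2,\qquad
 \E|\nabla f|^2=\sum_kk\,\E(\Pi_kf)^2.
\]
We also use the Gaussian Poincar\'e inequality $\Var f\le\E|\nabla f|^2$ for locally Lipschitz $f$.

\begin{lemma}[Expansion to second order]\label{lem:expand}
There is a deterministic $t=O(n^{-3/2})$ such that
\[
 -\mu(g)=\lambda(g)\bigl(g+t\nabla T(g)+r(g)\bigr),
\]
where $\E|r(g)|^2=O(n^2)$, and the scalar $\lambda(g)$ is at least $\tau/10$ with probability $1-O(n^{-2})$.
\end{lemma}
\begin{proof}
Put $z=Z/\E Z$, so that $-\mu=\nabla z/(\tau z)$. By Duhamel's formula, $\partial_{I_1}\cdots\partial_{I_k}Z$ is $(-\tau)^k$ times an average of traces
\[
 \tr\bigl[e^{-s_0\beta H}\Gamma_{J_1}e^{-s_1\beta H}\cdots\Gamma_{J_k}e^{-s_k\beta H}\bigr],
\]
where $(J_j)$ is a reordering of $(I_j)$ and the $s_j\ge0$ sum to $1$. H\"older's inequality with exponents $1/s_j$ bounds each trace by $Z$. As in~\cite{AACH26,KNNS26}, it follows that
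\begin{equation}\label{eq:deriv}
 |\E\,\partial_{I_1}\cdots\partial_{I_k}z|\le\tau^k.
\end{equation}

\emph{Low degrees.} Every substitution $\psi_i\mapsto\pm\psi_{\pi(i)}$, with $\pi$ a permutation, is a unitary conjugation, because the irreducible representation is unique for even $n$. The induced signed permutation of the couplings thus preserves $z$, $T$ and the Gaussian law. The sign changes show that the expectation in \eqref{eq:deriv} vanishes unless $I_1\triangle\cdots\triangle I_k=\varnothing$. The permutations act transitively on quartets and on triangles. Therefore
\[
 z=1+\frac{\alpha_2}2\bigl(|g|^2-m\bigr)+\alpha_3T(g)+z_{\ge4},\qquad z_{\ge4}=\sum_{k\ge4}\Pi_kz,
\]
where $\alpha_2=\E\,\partial_I^2z=\E[g_I\partial_Iz]$ for every $I$, and $|\alpha_k|\le\tau^k$.

To bound $\alpha_2$ from below, work in an eigenbasis of $H$ with energies $E_j$ and use $e^x\ge1+x$:
\begin{align*}
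 \tau^{-2}\partial_I^2Z&=\sum_{j,k}|(\Gamma_I)_{jk}|^2e^{-\beta E_j}\int_0^1e^{s\beta(E_j-E_k)}\,ds\\
 &\ge Z+\frac\beta2\tr\bigl[e^{-\beta H}(H-\Gamma_IH\Gamma_I)\bigr]
 =Z-\sum_{J:\,|I\cap J|\text{ odd}}g_J\partial_JZ.
\end{align*}
The last sum has at most $4\binom n3\le4/\sigma^2$ terms. Taking expectations gives $\alpha_2\ge\tau^2/(1+4\beta^2)\ge\tau^2/5$.

\emph{High degrees.} We follow~\cite{KNNS26}. Let $x$ be uniform in $\{\pm1\}^n$ and put $S=\sum_I\prod_{i\in I}x_i$. The number of $k$-tuples of quartets with empty symmetric difference is $\E S^k$. By \eqref{eq:deriv},
\[
 \E|\nabla z_{\ge4}|^2\le\sum_{k\ge4}\frac{\tau^{2k}\,\E S^k}{(k-1)!}\le\tau^8\,\E\bigl[S^4e^{\tau^2|S|}\bigr].
\]
With $\omega=(\sum_ix_i)^2/n\in[0,n]$, Newton's identities give $24S=n^2\omega^2-(6n-8)n\omega+3n^2-6n$. Hence $|S|\le n^2(\omega+3)^2$ and $\tau^2|S|\le\omega/4+2$. Since $\Pr[\omega>u]\le2e^{-u/2}$, we conclude that $\E|\nabla z_{\ge4}|^2=O(\tau^8n^8)$.

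Now set $\lambda=\alpha_2/(\tau z)$, $t=\alpha_3/\alpha_2$ and $r=\nabla z_{\ge4}/\alpha_2$. Then $|t|\le5\tau$ and $\E|r|^2=O(\tau^4n^8)=O(n^2)$. Finally, $\Var z\le\E|\nabla z|^2=O(\tau^4n^4)=O(n^{-2})$. So with probability $1-O(n^{-2})$ we have $z\le2$, and thus $\lambda\ge\tau/10$.
\end{proof}

\subsection{Calibration from the data}

We first modify $T$ so that its gradient is Lipschitz. Define
\[
 F(h)=\tr\phi(M(h)),\qquad \phi(0)=0,\qquad \phi'(x)=\tfrac12\min\{x^2,(40n)^2\}.
\]
Then $\nabla F(h)\cdot u=\tr[\phi'(M(h))M(u)]$. In particular, $F=T$ and $\nabla F=\nabla T$ wherever $\|M(h)\|\le40n$. For symmetric matrices $X,Y$, expanding in the two eigenbases gives $\|\phi'(X)-\phi'(Y)\|_2\le40n\|X-Y\|_2$. Hence $\nabla F$ is $O(n)$-Lipschitz.

The algorithm obtains $\hat\mu$ from Lemma~\ref{lem:meas} with $\delta=\tau n$, and computes
\begin{equation}\label{eq:alg}
 y=-\sqrt m\,\frac{\hat\mu}{|\hat\mu|},\qquad w=\nabla F(y),\qquad \hat g=y-\frac{F(y)}{|w|^2}\,w.
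\end{equation}
If a denominator vanishes, it outputs $0$.

\subsection{Proof of the time-efficient theorem}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\eta=\theta n^{2-c}$, where $\theta\in(0,1)$ is an absolute constant chosen below. For large $n$ we have $n\le\eta=o(n^2)$.

\emph{Typical disorder.} Put $v=\nabla T(g)$. Except with probability $O(n^2/\eta^2)=O(n^{-2(1-c)})$,
\[
 |r|\le\eta,\quad \lambda\ge\frac\tau{10},\quad \bigl||g|^2-m\bigr|\le n^3,\quad |T(g)|\le n^4,\quad \|M(g)\|\le40n,\quad |v|=\Theta(n^3).
\]
The first two bounds come from Lemma~\ref{lem:expand}, the next two from Chebyshev's inequality, and the fifth from Lemma~\ref{lem:net}. The last also follows from Chebyshev's inequality, since $\E|v|^2=\Theta(n^6)$ while
\[
 \Var|v|\le\E\|\nabla^2T(g)\|^2\le36\,\E\|M(g)\|^2=O(n^2).
\]

\emph{Error bound.} Fix such a $g$ and suppose that $|\hat\mu-\mu(g)|\le\tau n$. Below, $O(\eta)$ also denotes a vector of that length. We have $-\hat\mu/\lambda=g+tv+O(\eta)$. Since $g\cdot v=3T(g)$,
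\[
 |g+tv|^2=|g|^2+6tT(g)+t^2|v|^2=m+O(n^3).
\]
Thus $-\hat\mu/\lambda$ has length $\sqrt m+O(\eta)$, and rescaling it to length $\sqrt m$ moves it by $O(\eta)$. The difference $u=y-g$ therefore satisfies
\[
 u=tv+O(\eta),\qquad |u|=O(n^{3/2}+\eta),\qquad |w-v|=O(n|u|)=o(n^3).
\]
In particular, $|w|=\Theta(n^3)$. Taylor's formula at $y$ gives
\[
 F(y)=F(g)+w\cdot u+O(n|u|^2)=w\cdot u+O(n^3\eta).
\]
Substituting into \eqref{eq:alg},
\[
 \hat g-g=\Bigl(u-\frac{w\cdot u}{|w|^2}\,w\Bigr)+O(\eta).
\]
The length of the bracket is the distance from $u$ to the line spanned by $w$. It is at most
\[
 |u-tw|\le|u-tv|+|t|\,|w-v|=O(\eta)+O(n^{-1/2}|u|)=O(\eta).
\]
So $|\hat g-g|=O(\eta)$, with a constant independent of $\theta$. Choose $\theta$ so that this is at most $\frac12\sqrt m\,n^{-c}$.

\emph{Cost.} The measurements use $O(\beta^{-2}n^9\log(n/\zeta))$ copies, and each takes $O(n)$ single-qubit measurements. Evaluating \eqref{eq:alg} requires one eigendecomposition of a symmetric matrix of size $\binom n2$. Since $\nabla F$ is $O(n)$-Lipschitz and $|w|=\Theta(n^3)$, inverse-polynomial precision keeps the rounding error within the other half of the allowance. This step takes time $\widetilde O(n^6)$.
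\end{proof}

\end{document}
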